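# How many black box calls does a proximal point cost?

Claude

*Autonomous unpublished manuscript*

**Abstract** Experiments of Hare and Sagastizábal suggest that the cost of computing a proximal point is governed by the dimension of the $\mathcal V$-space at the solution. We turn this observation into a two-sided theorem. To each level set of the proximal objective we attach an integer, its $\mathcal V$-dimension, and we let $T$ be the sum of these integers over the dyadic levels between an initial level and the target accuracy. For a convex objective with a known quadratic growth constant, a new bundle method certifies that accuracy after $O(T)$ black box calls, provided its convex subproblems are solved exactly. The implied constant is absolute. This covers prox-bounded lower-$\mathcal C^2$ functions when a convexification parameter is known and the prox-parameter is large enough.

Conversely, for each such proximal objective, every deterministic method needs order $T/\log T$ calls on some convex function that grows no faster around its minimizer and retains half the growth constant. Neither bound requires smooth pieces or an active manifold.

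**Keywords** Nonsmooth optimization, proximal point, lower-$\mathcal C^2$, $\mathcal{VU}$-decomposition, bundle method, oracle complexity

**AMS Subject Classification** Primary: 90C60, 49J52; Secondary: 90C25, 90C26, 65K10.

## 1 Introduction and motivation

Proximal points are the elementary steps of many methods for nonsmooth minimization. Often the function $f$ is known only through a black box returning a value and one subgradient. Each step then requires an inner iteration to minimize

$$f+\tfrac R2|\cdot-x^0|^2,$$

and the cost of the whole method depends on the length of that iteration.

Hare and Sagastizábal [7] gave a convergent inner iteration for lower-$\mathcal C^2$ functions, without a rate. In their experiments on maxima of quadratics, the number of calls seemed to depend less on convexity or on the number of variables than on the number of active pieces. They pointed to the dimension of the $\mathcal V$-space, the space of directions of nonsmoothness at the solution, and left the matter open [7, Sec. 6.5].

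Taken literally, this explanation is incomplete. An arbitrarily small smoothing reduces the $\mathcal V$-space to $\{0\}$ without making the problem easier at a given accuracy. The dimension has to be measured at a positive resolution. We define $v(t)$ as the least $k$ for which the $t$-optimal points contain a Euclidean disc of codimension less than $k$ and radius $\sqrt{t/(\mu k)}$, where $\mu$ is the growth constant. With $T$ the sum of $v(t)$ over dyadic levels, we prove that

$$c_1\frac{T}{\log 2T}\ \le\ \text{optimal number of calls}\ \le\ c_2T .$$

This holds for each proximal objective separately, once $R$ is sufficiently far above a known convexification parameter. The middle term is the deterministic worst-case complexity over the convex functions that grow no faster than the given one and retain half its growth constant. The lower bound holds even for methods that know the given objective completely. The upper bound is attained by a single method that uses only $\mu$.

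In particular, suppose the $\mathcal V$-space has dimension $d$ and the objective grows at most like $\frac L2|u|^2$ along its orthogonal complement. Then halving the error costs $O(1+d+L/\mu)$ calls asymptotically, in any ambient dimension. This is the behaviour observed in [7], although we obtain it for a different algorithm.

We count only black box calls. Our subproblems are convex log-determinant programs, which are more expensive than the usual quadratic programs, and we assume they are solved exactly.

Subsection 1.1 discusses related work. Section 2 gives the definitions and Section 3 the main results. Sections 4 and 5 develop the algorithm, and Section 6 proves the lower bound. Section 7 evaluates $T$ for structured functions, including the test functions of [7].

### 1.1 Relation with earlier work on black box complexity

Worst-case bounds in terms of dimension and Lipschitz constants go back to Nemirovski and Yudin [16]. Obozov and Gasnikov [17] recently obtained bounds that are sharp jointly in dimension and accuracy. Rates for the classical proximal bundle method are given in [3]. These results do not detect that nonsmoothness may be confined to a few directions.

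The $\mathcal{VU}$-theory [11] describes exactly this confinement. The algorithm of Mifflin and Sagastizábal [15] converges superlinearly in serious steps, with null steps left uncounted. Davis and Jiang [2] obtain a local, nearly linear rate for a randomized method, assuming a sufficiently regular active manifold. Han and Lewis [6] obtain a local linear rate for finite maxima.

For convex functions with quadratic growth and $k$ unknown $L$-smooth pieces, Zhang and Sra [20] prove global linear convergence. Lin and Zhang [12], [13] reach $O(k(1+\sqrt{L/\mu})\log(1/\varepsilon))$ calls. Their acceleration uses smoothness away from the solution, and can beat our bound when $L/\mu$ is large. Our bound needs no finite family of pieces, and so applies to eigenvalue functions. Gladin [5] adapts a cutting-plane method to subgradients lying within roughly the target accuracy of a fixed subspace. Here the subspace and the permitted deviation vary with the level.

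Several of our tools are borrowed. Querying the center of an inscribed ellipsoid is due to Tarasov, Khachiyan and Erlikh [19], and Lemma 7 is a regularized form of their volume inequality; see also [9]. Regularized determinants appear in the cutting-plane methods of [10], [17], and a subproblem resembling ours appears in confidence-weighted learning [1]. The lower bound combines a resisting oracle [16], John's optimality conditions [8], and a random walk orthogonal to frozen constraints, as in discrepancy theory [14]. To our knowledge, the quantity $v(t)$ and the function-by-function characterization are new.

## 2 Basic definitions and preliminary results

We write $P_U$ for the orthogonal projector onto a subspace $U$, and $\sigma_C$ for the support function of a set $C$. A *disc* of radius $\rho$ parallel to $U$ is a set $c+\{u\in U:|u|\le\rho\}$. Its codimension is that of $U$, and $U=\{0\}$ is allowed. Constants implied by $O(\cdot)$ are absolute.

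### 2.1 The proximal objective

Let $F:\mathbb R^N\to\mathbb R$ be convex with minimizer $p$, and put

$$e(y):=F(y)-F(p),\qquad S_t:=\{y:e(y)\le t\}.$$

Given $x^0$ and $\mu,\Delta>0$, the algorithm requires

$$e(y)\ge\tfrac\mu4|y-p|^2\ \text{ for all }y,\qquad e(y)\le\Delta\ \text{ if }|y-x^0|\le\sqrt{\Delta/\mu}. \tag{A}$$

Proximal objectives satisfy these conditions with some room to spare:

$$e(y)\ge\tfrac\mu2|y-p|^2\ \text{ for all }y,\qquad e(y)\le\Delta\ \text{ if }|y-x^0|\le1.05\sqrt{\Delta/\mu}. \tag{A+}$$

**Lemma 1** *Suppose $h:=f+\frac\eta2|\cdot-x^0|^2$ is convex and $G$-Lipschitz on a neighbourhood of $\bar B_\delta(x^0)$, where $G>0$. Let $\mu:=R-\eta\ge14G/\delta$ and $\Delta:=81G^2/\mu$. Then there is a convex $F$ satisfying (A+) that agrees with $f+\frac R2|\cdot-x^0|^2$ on $\bar B_\delta(x^0)$ and has $S_\Delta\subset\bar B_\delta(x^0)$. One call for $F$ costs one call for $f$.*

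*Proof.* Take $x^0=0$. Put $b:=2G\delta-h(0)$, $\gamma(x):=\max\{1,|x|/\delta\}$, and

$$\hat h(x):=\gamma(x)\big(h(x/\gamma(x))+b\big)-b .$$

For $y=x/\gamma(x)$ and $g\in\partial h(y)$, the number $\kappa:=h(y)+b-\langle g,y\rangle$ lies in $[0,2G\delta]$. The subgradient inequality gives $\hat h\ge\kappa\gamma+\langle g,\cdot\rangle-b$, with equality at $x$. Hence $\hat h$ is convex and $3G$-Lipschitz, and $g+\kappa\,\partial\gamma(x)\subset\partial\hat h(x)$.

Set $F:=\hat h+\frac\mu2|\cdot|^2$. Strong convexity gives the first part of (A+). The second follows from $e(y)\le3G|y|+\frac\mu2|y|^2+9G^2/(2\mu)$. Finally, $|p|\le3G/\mu<\delta$, so in fact $|p|\le G/\mu$. Thus $S_\Delta$ lies within distance $(1+\sqrt{162})G/\mu\le\delta$ of $0$. □

Every function that is lower-$\mathcal C^2$ near $x^0$ admits such $\eta,G,\delta$ [7, Lemma 2]. If it is also proper, lsc and prox-bounded, its proximal points exist for large $R$ and tend to $x^0$ [18, Thm. 1.25]. For large $R$, therefore, $p$ is the proximal point of $f$ at $x^0$, and $e(x)\le\varepsilon$ implies $|x-p|\le\sqrt{2\varepsilon/\mu}$.

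### 2.2 The $\mathcal V$-dimension of a level set

**Definition 2** The *$\mathcal V$-dimension of $F$ at level $t>0$* is

$$v(t):=\min\Big\{k\in\{1,2,\dots\}:\ S_t\text{ contains a disc of radius }\sqrt{t/(\mu k)}\text{ and codimension}<k\Big\}.$$

For $0<\varepsilon\le\Delta$ we set

$$t_j:=2^{-j}\Delta,\qquad v_j:=v(t_j),\qquad J:=\lceil\log_2(\Delta/\varepsilon)\rceil,\qquad T:=\sum_{j=0}^Jv_j .$$

The disc need not be centered at $p$, and its direction may change with $t$.

**Lemma 3** *Under (A), $v(\Delta)=1$. For all $t>0$, $v(t)\le N+1$, $v(2t)\le2v(t)$ and $v(t/2)\le2v(t)$.*

*Proof.* The first claim follows from (A), and the second from taking $U=\{0\}$. A disc that works for $(t,k)$ also works for $(2t,2k)$. Its image under the homothety of center $p$ and ratio $\frac12$ works for $(t/2,2k)$. □

## 3 Main idea and results

A proximal bundle method selects a point in the epigraph of a cutting-planes model. We select an ellipsoid in that epigraph and query its center. The objective rewards the volume of the ellipsoid and applies the quadratic penalty to its axes as well as its center. The penalty stops the ellipsoid from growing in directions where the model is nearly flat. The volume argument then charges only the remaining directions, whose effective number is controlled by $v$.

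**Theorem 4 (Upper bound)** *Let the convex function $F$ satisfy (A), and let $0<\varepsilon\le\Delta$. Given $x^0$, $\mu$, $\varepsilon$ and any black box for $F$, Algorithm 1 stops after $O(T)$ calls at a queried point $\hat x$ with $e(\hat x)\le\varepsilon$.*

A lower bound cannot concern one function alone, since a method could simply output $p$. We use the functions that are at least as flat as $F$ around their minimizer. Let $\mathcal M(F)$ consist of the convex functions $\tilde F$ having a minimizer $z$ with $|z-p|\le\frac1{20}\sqrt{\Delta/\mu}$ and

$$\tfrac\mu4|u|^2\ \le\ \tilde F(z+u)-\tilde F(z)\ \le\ F(p+u)-F(p)\qquad\text{for all }u. \tag{1}$$

Each $\tilde F$ is the proximal objective of the lower-$\mathcal C^2$ function $\tilde F-\frac R2|\cdot-x^0|^2$. It need not be strongly convex.

**Theorem 5 (Lower bound for every function)** *There is an absolute constant $c_1>0$ with the following property. Let the convex function $F$ satisfy (A+), and let $0<\varepsilon\le\Delta$. For every deterministic method there are $\tilde F\in\mathcal M(F)$ and a black box for $\tilde F$ such that none of the first $\lfloor c_1T/\log 2T\rfloor$ queried points is $\varepsilon$-optimal.*

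A method that stops is regarded as querying its output from then on.

**Corollary 6** *Under (A+), the least number of calls within which a deterministic method can guarantee an $\varepsilon$-optimal query on all of $\mathcal M(F)$ lies between $c_1T/\log2T$ and $O(T)$. Algorithm 1 attains the upper bound simultaneously for all $F$.*

*Proof.* By (1), each $\tilde F\in\mathcal M(F)$ satisfies (A), and its level sets contain translates of those of $F$. Its value of $T$ is thus at most that of $F$. Apply Theorems 4 and 5. □

## 4 Building the ellipsoids

In Sections 4 and 5 we assume (A). We multiply $F,\mu,\Delta,\varepsilon$ by a common factor so that $\mu=16$, which leaves $T$ unchanged. Then

$$|y-p|^2\le\tfrac14e(y),\qquad |y-y'|^2\le\tfrac12\big(e(y)+e(y')\big). \tag{2}$$

A *bundle* is a nonempty finite family of linearizations $\ell_i\le F$, with slopes $g_i$. Put $a_i:=(g_i,-1)\in\mathbb R^{N+1}$ and $P:=\operatorname{diag}(1,\dots,1,0)$. Given a center $\hat x$ and $\tau>0$, the subproblem has variables $(x,r)\in\mathbb R^{N+1}$ and a positive definite matrix $\Sigma$ of order $N+1$:

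$$\begin{aligned}\text{minimize}\quad&\Phi:=\frac{r-F(p)+\frac12|x-\hat x|^2+\frac12\operatorname{tr}P\Sigma}{\tau}-\frac N2-\frac12\log\frac{\det\Sigma}{\tau^{N+2}}\\ \text{subject to}\quad&\ell_i(x)+s_i\le r\ \text{ for all }i,\qquad s_i:=\langle a_i,\Sigma a_i\rangle^{1/2}.\end{aligned} \tag{3}$$

The unknown constant $F(p)$ does not affect the solution. The constraints say that the ellipsoid with center $(x,r)$ and shape $\Sigma$ lies in the epigraph of $\max_i\ell_i$.

Problem (3) is convex in $(x,r,\Sigma^{1/2})$, so a solution remains optimal when inactive constraints are deleted. Since $P+a_ia_i^\top\succ0$, the quantity $s_i+\frac12\operatorname{tr}P\Sigma$ grows at least like $\sqrt{\operatorname{tr}\Sigma}$. The feasible sublevel sets are therefore compact, and a solution exists.

Increasing $r$ makes all constraints strict. Hence a solution has multipliers $\alpha_i\ge0$, vanishing at inactive constraints, such that

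$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_ig_i=\hat x-x,\qquad\tau\Sigma^{-1}=P+\sum_i\alpha_i\frac{a_ia_i^\top}{s_i}. \tag{4}$$

With $b_i:=\Sigma^{1/2}a_i$, so that $|b_i|=s_i$, define

$$Z:=\frac1\tau\sum_i\alpha_i\frac{b_ib_i^\top}{s_i}=I-\frac1\tau\Sigma^{1/2}P\Sigma^{1/2},\qquad D:=\operatorname{tr}Z=\frac1\tau\sum_i\alpha_is_i .$$

Then $0\preceq Z\preceq I$, and $D\ge1$ because $P$ is singular. The aggregate linearization satisfies

$$\sum_i\alpha_i\ell_i(y)=r-\tau D+\langle\hat x-x,y-x\rangle\ \ge\ r-\tau D-\tfrac14|\hat x-y|^2. \tag{5}$$

We call the step *null* if $F(x)>r$ and *serious* otherwise. In the next two lemmas $\Phi$ denotes the optimal value, and primes refer to the next subproblem. We put $Y:=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}$, so that $s_i'=|Yb_i|$.

**Lemma 7 (Null steps)** *Suppose that after a null step $\hat x$ and $\tau$ are kept, and the new bundle contains the active linearizations and one taken at $x$. Then $\Phi'\ge\Phi+\log\frac98$.*

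*Proof.* Let $y$ be the least eigenvalue of $Y$. We compare the old solution with two ellipsoids centered at the midpoint of $(x,r)$ and $(x',r')$. Both will satisfy the active constraints, so both have objective value at least $\Phi$.

The first has shape $\Sigma^{1/2}\big(\frac{I+Y}2\big)^2\Sigma^{1/2}$ and is feasible by the triangle inequality. Since $\big(\frac{I+Y}2\big)^2\preceq\frac{I+Y^2}2$, its value is at most $\frac12(\Phi+\Phi')-\log\frac{1+y}{2\sqrt y}$. Thus $\Phi'-\Phi\ge\log\frac{(1+y)^2}{4y}$, which settles the case $y\le\frac12$.

The second has shape $\Sigma^{1/2}(Y+ww^\top)\Sigma^{1/2}$, where $\Sigma^{1/2}w=\frac12(x-x',r-r')$. For an active constraint, write $m_i:=r-\ell_i(x)=s_i$ and $m_i':=r'-\ell_i(x')\ge s_i'$. Feasibility follows from

$$\langle b_i,Yb_i\rangle+\langle b_i,w\rangle^2\le m_im_i'+\tfrac14(m_i'-m_i)^2=\tfrac14(m_i+m_i')^2 .$$

The term $ww^\top$ adds $\frac14|x-x'|^2$ to $\operatorname{tr}P\Sigma$. This is exactly what the midpoint saves in squared distance to $\hat x$, compared with the average. As $Y\preceq\frac{I+Y^2}2$, the value is at most

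$$\tfrac12(\Phi+\Phi')-\tfrac12\log\big(1+\langle w,Y^{-1}w\rangle\big).$$

The new linearization, with vector $b$, has $m<0$ and $m'\ge|Yb|$. Hence $\langle b,w\rangle\ge\frac12|Yb|$, and

$$\langle w,Y^{-1}w\rangle\ge\frac{\langle b,w\rangle^2}{\langle b,Yb\rangle}\ge\frac y4 .$$

So $\Phi'-\Phi\ge\log(1+y/4)$, which settles the case $y\ge\frac12$. □

**Lemma 8 (Serious steps)** *Suppose that after a serious step $\hat x'=x$, $\tau'=\tau/2$, and the new bundle contains the active linearizations. Then $\Phi'\ge\Phi-D-\frac3{2\tau}|x-\hat x|^2$.*

*Proof.* Average the new constraints with the weights $\alpha_i$, using the equality in (5) and $s_i'\ge\langle b_i,Yb_i\rangle/s_i$. This gives

$$r'+\tfrac12|x'-x|^2\ge r-\tau D-\tfrac12|x-\hat x|^2+\tau\operatorname{tr}ZY .$$

Also $\operatorname{tr}P\Sigma'=\tau\operatorname{tr}(I-Z)Y^2$, $\operatorname{tr}P\Sigma=\tau(N+1-D)$, and $r\ge F(p)$. Therefore

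$$\Phi'-\Phi\ge-\tfrac3{2\tau}|x-\hat x|^2-2D-\tfrac{N+1-D}2-\tfrac{N+2}2\log2+\big[2\operatorname{tr}ZY+\operatorname{tr}(I-Z)Y^2-\log\det Y\big].$$

In an eigenbasis of $Y$, the bracket is a sum of terms $\zeta(2y-\log y)+(1-\zeta)(y^2-\log y)$, where $\zeta\in[0,1]$ runs over the diagonal of $Z$. Each term is at least $\frac12(1+\zeta)(1+\log2)$. So the bracket is at least $\frac12(N+1+D)(1+\log2)$. The terms in $N$ cancel, and $D\ge1$ gives the result. □

The next lemma bounds $\Phi$ from above. It is the reason that all levels enter $T$.

**Lemma 9** *If $j\ge0$ and $t_j\ge64\tau v_j$, then for every bundle the optimal value satisfies*

$$\Phi\le1+\frac{2t_j+e(\hat x)}\tau+2\sum_{l=0}^jv_l .$$

*Proof.* For $l=0,\dots,j$, take a disc realizing $v(2^lt_j)=v_{j-l}$, with center $c_l$ and direction $U_l$. By Lemma 3, its squared radius is at least $t_j/(16v_j)\ge4\tau$.

Form the Minkowski combination of these discs with weights $\frac124^{-l}$, giving the remaining weight to $p$. By convexity this set lies in $S_{t_j}$. Its center $x$ therefore satisfies

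$$\ell_i(x)+\sqrt\tau\sum_l4^{-l}|P_{U_l}g_i|\le F(p)+t_j .$$

Let $A$ be the matrix $\tau\sum_l16^{-l}P_{U_l}$ with all eigenvalues above $\tau$ lowered to $\tau$. It has fewer than $v_{j-l}$ eigenvalues below $16^{-l}\tau$. In particular it has none below $16^{-j}\tau$, as $v_0=1$. Hence

$$\log(\tau^N/\det A)\le\log16\sum_{l=0}^jv_l .$$

The point $x$, with $r:=F(p)+t_j+\tau$ and $\Sigma:=\operatorname{diag}(A,\tau^2)$, is feasible for (3). Substitute it, using $\operatorname{tr}A\le N\tau$ and (2). □

## 5 The algorithm and its complexity

### 5.1 A stopping criterion

At a serious step, the computable number $\tau D$ yields an error bound, and it is itself controlled by the $\mathcal V$-dimension.

**Lemma 10** *At a serious step the following hold:*

*(i) $e(x)\le\tau D+e(\hat x)/16$.*

*(ii) If $t\ge64\tau v(t)$, then $\tau D\le1.2\,t+e(\hat x)/8$.*

*Proof.* Item (i) follows from (5) at $y=p$, together with $F(x)\le r$ and (2).

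For (ii), let $k:=v(t)$ be realized by a disc with center $c$, direction $U$ and radius $\rho\ge2\sqrt\tau$. Each linearization satisfies $\ell_i(c)+\rho|P_Ug_i|\le F(p)+t$. Averaging, and using (5), (2) and $r\ge F(p)$, we get

$$\rho\sum_i\alpha_i|P_Ug_i|\le t+\tau D+\tfrac18\big(t+e(\hat x)\big). \tag{6}$$

Let $\Pi$ be the projector onto $\Sigma^{-1/2}(U\times\{0\})$, a subspace of codimension at most $k$. Since $\tau\Sigma^{-1}\succeq P$, a unit vector $\Sigma^{-1/2}(u,0)$ has $|u|\le\sqrt\tau$. Hence $|\Pi b_i|\le\sqrt\tau|P_Ug_i|$. Using $Z\preceq I$ and $|\Pi b_i|\le s_i$,

$$\tau D\le\tau k+\sum_i\alpha_i\frac{|\Pi b_i|^2}{s_i}\le\frac t{64}+\frac\rho2\sum_i\alpha_i|P_Ug_i| .$$

With (6), this gives $\tau D\le(\frac1{32}+\frac98)t+\frac18e(\hat x)$. □

### 5.2 The algorithm

**Algorithm 1** The data are $x^0$, $\varepsilon$ and a black box for $F$, scaled so that $\mu=16$.

Step 0 **(Initialization)** Call the black box at $x^0$, obtaining a subgradient $g^0$, and start the bundle with this linearization. Set $\hat x:=x^0$, $E:=|g^0|^2/4$ and $\tau:=E/256$.

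Step 1 **(Stopping test)** If $E\le\varepsilon$, return $\hat x$.

Step 2 **(Subproblem)** Solve (3), obtaining $(x,r,\Sigma)$. Set $D:=N+1-\operatorname{tr}(P\Sigma)/\tau$.

Step 3 **(Bundle update)** Call the black box at $x$ and add the new linearization. Any inactive old linearizations may be deleted.

Step 4 **(Serious step)** If $F(x)\le r$, set $E:=\tau D+E/16$, then $\hat x:=x$ and $\tau:=\tau/2$. In either case go to Step 1.

*Proof of Theorem 4.* By (2), $e(x^0)\le|g^0|\sqrt{e(x^0)}/2$, so $e(x^0)\le E$ initially. Lemma 10(i) preserves the inequality $e(\hat x)\le E$. The output is therefore correct, and it remains to count the steps.

**[Part I: serious steps]** Let $E_n,\tau_n$ be the values after $n$ serious steps, and put $q_n:=E_n/\tau_n$. By (A), $|g^0|\sqrt{\Delta/16}\le\Delta$, so $\tau_0\le\Delta/64$.

Put $J':=J+5$. Then $t_{J'}\le\varepsilon/32$, and $\sum_{j\le J'}v_j\le63T$ by Lemma 3. Let $j(n)$ be the largest $j\le J'$ with $t_j\ge64\tau_nv_j$. It exists because $j=0$ qualifies. Set $\beta_n:=t_{j(n)}/\tau_n$ if $j(n)<J'$, and $\beta_n:=0$ otherwise.

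If $j(n)=j<J'$, maximality gives $\beta_n<128v_{j+1}$. For fixed $j$, these $\beta_n$ are distinct terms of a geometric sequence of ratio $2$. Their sum is thus at most $256v_{j+1}$, and so $\sum_n\beta_n=O(T)$.

While $E_n>\varepsilon$, we have

$$t_{j(n)}/\tau_n\le\beta_n+q_n/32 . \tag{7}$$

Lemma 10(ii) gives $E_{n+1}\le1.2\,t_{j(n)}+\frac3{16}E_n$, and hence $q_{n+1}\le2.4\beta_n+q_n/2$. Since $q_0=256$,

$$\sum_nq_n=O(T). \tag{8}$$

The step defining $E_{n+1}$ has $q_{n+1}\ge2D\ge2$. So there are $O(T)$ serious steps.

**[Part II: null steps]** The first subproblem has one constraint. There $Z$ has rank one, so $D=1$ and $s_0=\tau_0$, and (4) gives $\det\Sigma=\tau_0^{N+2}$. Its value is

$$\Phi=1+\big(e(x^0)-\tfrac12|g^0|^2\big)/\tau_0\ge-511 .$$

By Lemma 8 and (2), the serious step defining $E_{n+1}$ lowers $\Phi$ by at most $q_n+q_{n+1}$. By (8), the total decrease is $O(T)$. By Lemma 9, (7) and (8), every subproblem has $\Phi\le O(T)$. Each null step raises $\Phi$ by at least $\log\frac98$, so there are $O(T)$ null steps. □

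## 6 A lower bound for every function

We now prove Theorem 5. After scaling and translating, $\mu=1$, $p=0$ and $F(0)=0$, so that $F(u)\ge\frac12|u|^2$. By taking $c_1$ small we may assume $T\ge64$. Lemma 3 then gives $J\ge2$. We write $F^*$ for the convex conjugate.

### 6.1 Resisting black boxes

An adversary creates affine functions, called *cuts*. It answers a query with the largest value of the cuts created so far and the slope of the oldest cut attaining it. At the end it chooses $z$ with $|z|\le\sqrt\Delta/20$, and takes for $\tilde F$ the maximum of all cuts and of $\frac14|\cdot-z|^2$. Two properties are needed.

- **Validity:** every cut satisfies $\ell(z+u)\le F(u)$ for all $u$.
- **Consistency:** at each answered query $x$, neither $\frac14|x-z|^2$ nor any later cut exceeds the answer.

Validity gives $\tilde F(z)=0$ and $\tilde F\in\mathcal M(F)$. Consistency makes the answers those of a black box for $\tilde F$. A query answered with a value above $\varepsilon$ is then not $\varepsilon$-optimal.

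To a ball $\bar B_r(y)$ we associate the convex function $\psi(x):=\frac14(|x-y|+r)^2$. It is the maximum of $\frac14|x-z|^2$ over $z$ in the ball, so it decreases when the ball shrinks.

**Lemma 11 (Radial cuts)** *If $|x-y|\ge7r$, the linearization $\ell$ of $\psi$ at $x$ is valid for every $z\in\bar B_r(y)$.*

*Proof.* With $a:=|x-y|+r\ge8r$,

$$\ell(z+u)\le\tfrac a2(|u|+2r)-\tfrac{a^2}4\le\tfrac a2|u|-\tfrac{a^2}8\le\tfrac12|u|^2 .\qquad\square$$

**Lemma 12** *The adversary can answer at least $J/6-2$ queries with values above $\varepsilon$.*

*Proof.* Start with the ball of radius $r_0=\sqrt\Delta/20$ about $0$. At the $n$th query, pass to a sub-ball of radius $r_n=r_{n-1}/8$ whose center is at distance at least $7r_n$ from the query, and create its radial cut. Take $z$ in the last ball. Validity follows from Lemma 11, and consistency from the nesting of the balls. The $n$th answer is at least $16r_n^2=64^{-n}\Delta/25$, which exceeds $\varepsilon$ when $n\le J/6-1$. □

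### 6.2 Separating the levels

To gain a multiple of $v(t)$ calls at level $t$, the adversary will move a tentative minimizer. These moves must barely affect the cuts of other levels, which may be very steep. We use a $\mathcal{VU}$-decomposition of each level set.

**Lemma 13** *If $v(t)\le T$, there is a subspace $W$ with $\dim W<T$ such that:*

*(i) $P_WS_t$ lies in a ball of radius $\sqrt t/T$;*

*(ii) $S_t$ contains a disc of radius $\sqrt t/T^3$ parallel to $W^\perp$.*

*Proof.* Scale $S_t$ by $1/\sqrt t$ and translate it, so that the resulting set $S$ contains a disc of radius $T^{-1/2}$ centered at $0$. Its direction $U$ has codimension less than $T$. Quadratic growth gives $|y|\le3$ on $S$.

Choose $n\ge0$ and $y_1,\dots,y_n\in S$ to maximize $T^n$ times the volume of the parallelepiped spanned by the vectors $P_{U^\perp}y_i$, the value for $n=0$ being $1$. Then $n<T$. Put $W:=(U+\operatorname{span}\{y_i\})^\perp$. Adding a point cannot increase the maximum, so $|P_Wy|\le1/T$ on $S$. This is (i).

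Deleting a point cannot increase it either, so each $P_{U^\perp}y_i$ is at distance at least $1/T$ from the span of the others. Hence any $w\in W^\perp$ with $|w|\le T^{-3}$ can be written as $u+\sum_i\beta_iy_i$, with

$$u\in U,\qquad|\beta_i|\le T^{-2}\le\tfrac1{4T},\qquad|u|\le4/T\le\tfrac12T^{-1/2}.$$

Then $w+\frac1{4T}\sum_iy_i$ is a convex combination of $0$, $2u$ and the $y_i$. This proves (ii). □

Let $q:=\lceil14\log_2T\rceil$. The levels $t_j$ with $j\le J-2$ exceed $2\varepsilon$, and by Lemma 3 their $v_j$ sum to at least $T/7$. Among them, keep the residue class modulo $q$ with the largest sum of $v_j-1$, and relabel its levels as $t_1>\dots>t_m$. Then

$$\frac{t_{j+1}}{t_j}\le T^{-14},\qquad m\le\min\{T,\ J/q+1\},\qquad\sum_{j=1}^m\big(v(t_j)-1\big)\ge\frac{T/7-J}q. \tag{9}$$

Given subspaces $U_1,\dots,U_m$, let $\mathcal B_i$ be the disc of radius $\sqrt{t_i}/T^3$ centered at $0$ and parallel to $U_i$. Put $U_0=U_{m+1}=\mathbb R^N$ and

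$$C_j:=S_{t_j}+\frac1T\sum_{i=1}^m\min\{1,t_j/t_i\}\,\mathcal B_i .$$

**Lemma 14** *There are subspaces $U_j$ and integers $k_j\ge0$ with $\sum_jk_j\ge\frac1{401}\sum_j(v(t_j)-1)$ such that, whenever $k_j>0$:*

*(i) $C_j$ contains no disc of radius $2\sqrt{t_j/k_j}$ and codimension less than $k_j$;*

*(ii) $U_{j-1}\cap U_{j+1}$ has codimension at most $k_j/200$.*

*Proof.* Let $W_j$ be given by Lemma 13 at level $t_j$, and put $W_0=W_{m+1}=\{0\}$. We describe two choices satisfying (i) and (ii).

In the first, $U_j:=\mathbb R^N$ and $k_j:=\dim W_j$. The projection of $C_j$ onto $W_j$ lies in a ball of radius $2\sqrt{t_j}/T<2\sqrt{t_j/k_j}$. A disc of codimension less than $k_j$ has a diameter parallel to a vector of $W_j$, so (i) holds.

In the second, $U_j:=W_j^\perp$. We take $k_j:=v(t_j)-1$ if this number is at least $200(\dim W_{j-1}+\dim W_{j+1})$, and $k_j:=0$ otherwise. Convexity gives $\min\{1,t_j/t_i\}S_{t_i}\subset S_{t_j}$. By Lemma 13(ii) and $m\le T$, the set $C_j$ therefore lies in a translate of $2S_{t_j}$. Now (i) follows from the minimality of $v(t_j)$.

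Finally, $\sum_j(v(t_j)-1)$ is at most $400$ times the sum of the first $k_j$, plus the sum of the second. So one of the two choices works. □

Fix such a choice, and define the compact sets of slopes

$$K_j:=\{g:\sigma_{C_j}(g)\le t_j\}.$$

Since $C_j/t_j\subset C_{j+1}/t_{j+1}$, we have $K_{j+1}\subset K_j$. Also

$$F^*(g)\le t_j\qquad\text{for }g\in K_j. \tag{10}$$

Indeed, $\langle g,u\rangle\le t_j$ on $S_{t_j}$. For other $u$, the point $t_ju/F(u)$ lies in $S_{t_j}$, so $\langle g,u\rangle\le F(u)$.

The adversary works in phases $1,\dots,m$, starting from the position $0$. Any two positions within phase $b$ will differ by a vector

$$d\in U_{b-1}\cap U_{b+1},\qquad|d|\le\sqrt{t_b}/40. \tag{11}$$

**Lemma 15** *Assume (11), and put $\lambda:=T^{-2}$. Then $|\langle g,z'-z''\rangle|\le\lambda t_j$ in each of the following cases:*

*(i) $g\in K_j$, and $z',z''$ are positions from the end of phase $j$ onwards;*

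*(ii) $g\in K_{j+1}$, and $z',z''$ are positions from the start of phase $j$ onwards.*

*Proof.* For $g\in K_a$ and $i\ge a$, the definition of $C_a$ gives $|P_{U_i}g|\le T^4t_a/\sqrt{t_i}$. Let $d$ be as in (11). If $b>j$, use $a=j$ and $i=b-1$. If $b=j$ and $g\in K_{j+1}$, use $a=i=j+1$. In both cases (9) gives $|\langle g,d\rangle|\le T^{-3}t_j$. Sum over at most $T$ phases. □

### 6.3 One phase

Phase $j$ has $n_j:=\lfloor10^{-6}k_j\rfloor$ steps. Suppose $n_j\ge1$, and write $t,k,C,K$ without the index $j$. The moves will be taken from an ellipsoid adapted to $C$.

**Lemma 16** *There are a symmetric matrix $A\succ0$ of norm at most $\rho:=4\sqrt{2t/k}$, a point $c$, and finitely many vectors $h_i$ with weights $\alpha_i>0$, such that*

$$|Ah_i|=1,\qquad2\sigma_C(h_i)=\langle h_i,c\rangle+1,\qquad\sum_i\alpha_ih_i=0,$$

$$Z:=\sum_i\alpha_i(Ah_i)(Ah_i)^\top\preceq I,\qquad D:=\sum_i\alpha_i\ge k/2 .$$

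*Proof.* The set $C$ is compact with $0$ in its interior. Maximize $\log\det\Sigma-\operatorname{tr}\Sigma/\rho^2$ over $(c,\Sigma)$, subject to

$$\langle h,c\rangle+\langle h,\Sigma h\rangle^{1/2}\le2\sigma_C(h)\qquad\text{for all unit }h,$$

and put $A:=\Sigma^{1/2}$. By John's theorem [8] for a compact family of smooth constraints, a nonnegative multiple of the objective gradient equals a nonnegative combination of finitely many active constraint gradients, with not all multipliers zero. The objective multiplier is nonzero, because the constraint gradients in $\Sigma$ are nonzero and positive semidefinite.

Rescale the active vectors so that $|Ah_i|=1$. We obtain the first three relations, together with $Z=I-A^2/\rho^2$. Hence $\|A\|\le\rho$ and $Z\preceq I$. At most $2D$ eigenvalues of $Z$ exceed $\frac12$, so $2C$ contains a disc of radius $\rho/\sqrt2=4\sqrt{t/k}$ and codimension at most $2D$. Lemma 14(i) forces $2D\ge k$. □

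Let $z_0$ be the position at the start of the phase. Let $\psi_j$ be the function associated with the ball of center $z_0$ and radius $r_j:=\sqrt t/20$. Let $P_0$ be the projector onto $A^{-1}(U_{j-1}\cap U_{j+1})$, and put

$$\theta_j:=\Big(\frac{1-\lambda}{1+\lambda}\Big)^j\ge1-\frac2T .$$

The phase is driven by signs $\xi_0,\dots,\xi_{n_j-1}$. At step $n$, with $x$ the pending query, define

$$\varphi_n(g):=\max_{0\le i\le n}\big\{\langle g,z_i\rangle-4|P_iAg|\big\},\qquad H_n:=\max_{g\in K}\big\{\langle g,x\rangle-F^*(g)-\varphi_n(g)\big\}.$$

If $H_n<t$, the phase *aborts*. Otherwise let $g_n$ be a maximizer. Let $w_n$ be the unit vector along $P_nAg_n$, or $0$ if that vector vanishes, and set

$$z_{n+1}:=z_n-4\xi_nAw_n,\qquad P_{n+1}:=P_n-w_nw_n^\top .$$

If $\xi_n=-1$, the query stays pending. If $\xi_n=+1$, the adversary creates the cut

$$\ell:=\theta_j\big(\langle g_n,\cdot\rangle-F^*(g_n)-\varphi_n(g_n)-\lambda t\big), \tag{12}$$

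creates also the radial cut of $\psi_j$ at $x$ if $|x-z_0|\ge7r_j$, and answers the query.

The $w_n$ are mutually orthogonal and lie in the range of $P_0$. Since $4\rho\sqrt{n_j}\le\sqrt t/40$, condition (11) holds.

**Lemma 17** *Whatever happened in earlier phases, some choice of signs avoids aborting and answers at least $n_j/2$ queries.*

*Proof.* Suppose not, and draw the signs independently and uniformly. With probability at least $\frac12$, at least half of them are positive. So the event $\mathcal E$ that the phase aborts has probability at least $\frac12$.

Freeze the process when it aborts, let $\bar P$ be its last projector, and put $M:=\mathbb E(I-\bar P)$. By Lemma 14(ii),

$$\operatorname{tr}M\le k/200+n_j\le k/100 .$$

On $\mathcal E$, with $x$ the pending query, we claim that

$$\langle g,x-z_0\rangle+4|\bar PAg|-\max_n\langle g,z_n-z_0\rangle\le2\sigma_C(g)\qquad\text{for all }g. \tag{13}$$

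For $\sigma_C(g)=t$, this follows from the abort condition, (10), and the fact that the projectors decrease. The general case follows by positive homogeneity.

Take $g=h_i$ from Lemma 16, and put $\kappa_i:=\langle Ah_i,MAh_i\rangle^{1/2}$. The sequence $X_n:=\langle h_i,z_n-z_0\rangle$ is a martingale whose final second moment is

$$16\,\mathbb E\sum_n\langle Ah_i,w_n\rangle^2\le16\kappa_i^2 .$$

Doob's inequality [4] bounds $\mathbb E\max_nX_n^2$ by four times this quantity. By Cauchy–Schwarz and $\Pr(\mathcal E)\ge\frac12$,

$$\mathbb E\big[\max_nX_n\mid\mathcal E\big]\le8\sqrt2\,\kappa_i,\qquad\mathbb E\big[\,|(I-\bar P)Ah_i|\mid\mathcal E\big]\le\sqrt2\,\kappa_i .$$

With $\bar x:=\mathbb E[x-z_0\mid\mathcal E]$, the conditional expectation of (13) therefore gives

$$\langle h_i,\bar x-c\rangle+3\le12\sqrt2\,\kappa_i .$$

Sum with the weights $\alpha_i$. The linear terms cancel, and Cauchy–Schwarz gives $3D\le12\sqrt{2D\operatorname{tr}MZ}$. Hence $D\le32\operatorname{tr}M<k/2$, contradicting Lemma 16. □

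### 6.4 Proof of Theorem 5

Run the phases with the signs from Lemma 17, and let $z$ be the final position. By (9) and (11), the balls defining the $\psi_j$ are nested and contain $z$, and $|z|\le\sqrt\Delta/20$.

**[Validity]** Radial cuts are valid by Lemma 11. Consider a cut (12). As $\xi_n=+1$,

$$\langle g_n,z_{n+1}\rangle=\langle g_n,z_n\rangle-4|P_nAg_n|\le\varphi_n(g_n). \tag{14}$$

Later moves of the same phase are orthogonal to $g_n$, because $P_{n+1}Ag_n=0$. Lemma 15(i) thus gives $\langle g_n,z\rangle\le\varphi_n(g_n)+\lambda t_j$. Consequently

$$\ell(z+u)\le\theta_j\big(\langle g_n,u\rangle-F^*(g_n)\big)\le\theta_jF(u)\le F(u).$$

**[Consistency]** Let $x$ be answered at step $n$ of phase $j$. The answer is at least

$$\theta_j(H_n-\lambda t_j)\ge t_j/2>\varepsilon. \tag{15}$$

It is also at least $\psi_j(x)$: either the radial cut was created, or $\psi_j(x)<16r_j^2=t_j/25$. It therefore dominates $\frac14|x-z|^2$ and all later radial cuts.

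Since $\varphi_n$ is nondecreasing in $n$, later cuts (12) of the same phase are at most $\theta_j(H_n-\lambda t_j)$ at $x$.

Finally, consider a cut (12) of a phase $j'>j$, built from $g'\in K_{j'}\subset K_{j+1}$ at a step leading to the position $z'$. By (14), its value at $x$ is at most $\theta_{j'}(\langle g',x-z'\rangle-F^*(g'))$. Lemma 15(ii) gives $\varphi_n(g')\le\langle g',z'\rangle+\lambda t_j$. As $g'\in K_j$, that value is at most

$$\theta_{j+1}(H_n+\lambda t_j)\le\theta_j(H_n-\lambda t_j),$$

where the inequality uses $H_n\ge t_j$.

**[Counting]** By (9), (15) and Lemmas 14 and 17, the number of answers above $\varepsilon$ is at least

$$\frac12\sum_jn_j\ \ge\ \frac{10^{-6}}{802}\cdot\frac{T/7-J}q-\frac J{2q}-\frac12 .$$

If $J$ is at most a sufficiently small absolute multiple of $T$, this is at least $c'T/\log T-1$ for an absolute $c'>0$. Otherwise Lemma 12 gives at least $c''T-2$ such answers, for an absolute $c''>0$. The theorem follows on taking $c_1$ small enough. □

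## 7 Consequences for structured functions

Without any structure, Lemma 3 gives $v_j\le\min\{2^j,N+1\}$, and so $T=O\big(N\log(1+\Delta/(N\varepsilon))\big)$. With $\Delta$ of order $G^2/\mu$, this is the worst-case rate for Lipschitz strongly convex functions [17].

We now relate $v(t)$ to the classical $\mathcal V$-space. Put $\mathcal V:=\operatorname{span}\partial F(p)$. For a proximal objective, this is the subspace parallel to the affine hull of $\partial f(p)$.

**Proposition 18** *Assume (A).*

*(i) Suppose $U$ is a subspace of codimension $d$, and $e(p+u)\le\frac L2|u|^2$ for all $u\in U$ with $|u|\le\delta_0$. Then $v(t)\le k:=\max\{d+1,\lceil L/(2\mu)\rceil\}$ for $t\le\mu\delta_0^2$, and*

$$T\le k(J+1)+\frac{2\Delta}{\mu\delta_0^2}.$$

*(ii) If $0$ is in the relative interior of $\partial F(p)$, then $v(t)\ge\dim\mathcal V+1$ for all small $t$.*

*Proof.* For (i), use the disc centered at $p$ and parallel to $U$ at the levels $t\le\mu\delta_0^2$. At the other levels use $v_j\le\Delta/t_j$.

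For (ii), there is $b>0$ with $e(p+u)\ge b|P_{\mathcal V}u|$. If $k\le\dim\mathcal V$, a disc in $S_t$ of codimension less than $k$ has a diameter parallel to a vector of $\mathcal V$. Its radius is then at most $t/b$, which is less than $\sqrt{t/(\mu k)}$ for small $t$. □

When both items apply with $U=\mathcal V^\perp$ and $L\le2\mu(d+1)$, we get $v(t)=\dim\mathcal V+1$ for all small $t$. The upper bound in (i) needs no relative interior condition, and concerns growth from the single point $p$.

**Example 19 (The test functions of [7])** Let $f$ be the maximum of $\mathtt{nf}$ quadratics with symmetric, possibly indefinite, Hessians $2A_i$. Suppose $\mathtt{nf}_{\mathtt{act}}$ of them are active at $p$, and $R\ge12\max_i\|A_i\|$. The pieces of $F=f+\frac R2|\cdot-x^0|^2$ have Hessians between $\mu I$ and $1.4\mu I$, where $\mu=5R/6$. So (A+) holds for large $\Delta$.

At $p$, the origin is a convex combination of the active gradients. Take $U$ orthogonal to the gradients of all pieces, and then to those of the active pieces. Proposition 18(i) gives

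$$v(t)\le\mathtt{nf}\ \text{ for all }t,\qquad v(t)\le\mathtt{nf}_{\mathtt{act}}\ \text{ for small }t .$$

These are the two parameters singled out by the experiments in [7]. Neither bound involves $N$ or the convexity of $f$.

**Example 20 (Maximum eigenvalue)** Let $f(x)=\lambda_{\max}(A_0+\mathcal Ax)$, with $\mathcal A$ a linear map into the symmetric matrices, so that $\mu=R$. Suppose that at $p$ the top eigenvalue has multiplicity $m$, an orthonormal eigenbasis $Q$, and gap $\gamma>0$ to the next eigenvalue. Let $U$ consist of those $u$ for which $Q^\top(\mathcal Au)Q=sI$ for some scalar $s$. Its codimension is less than $m(m+1)/2$.

For $u\in U$, every $g\in\partial f(p)$ has $\langle g,u\rangle=s$, including $g=R(x^0-p)$. If also $\|\mathcal Au\|\le\gamma/4$, a Schur complement gives $f(p+u)\le f(p)+s+2\|\mathcal Au\|^2/\gamma$. Thus Proposition 18(i) applies with $L=R+4\|\mathcal A\|^2/\gamma$. Asymptotically, halving the error costs

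$$O\Big(m^2+\frac{\|\mathcal A\|^2}{\gamma R}\Big)$$

calls. This holds whatever the order of the matrices and the number of variables, and without strict complementarity.

**Remark 21** The factor $\log2T$ in Theorem 5 comes only from the spacing of the levels in (9). We have not determined whether it can be removed, nor whether the lower bound extends to randomized methods.

## References

1. Crammer, K., Dredze, M., Pereira, F.: Exact convex confidence-weighted learning. Advances in Neural Information Processing Systems **21** (2008)
2. Davis, D., Jiang, L.: A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. Found. Comput. Math. (2024)
3. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**, 424–454 (2023)
4. Doob, J.L.: Stochastic Processes. Wiley (1953)
5. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)
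6. Han, X.Y., Lewis, A.S.: Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. SIAM J. Optim. **33**, 36–62 (2023)
7. Hare, W., Sagastizábal, C.: Computing proximal points of nonconvex functions. Math. Program. **116**, 221–258 (2009)
8. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, 187–204. Interscience (1948)
9. Khachiyan, L.G.: An inequality for the volume of inscribed ellipsoids. Discrete Comput. Geom. **5**, 219–222 (1990)
10. Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. Proc. 56th FOCS, 1049–1065 (2015)
11. Lemaréchal, C., Oustry, F., Sagastizábal, C.: The $\mathcal U$-Lagrangian of a convex function. Trans. Amer. Math. Soc. **352**, 711–729 (2000)
12. Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680 (2026)
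13. Lin, Z., Zhang, Z.: Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026)
14. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
15. Mifflin, R., Sagastizábal, C.: A $\mathcal{VU}$-algorithm for convex minimization. Math. Program. **104**, 583–608 (2005)
16. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
17. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
19. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)
20. Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
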